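# Limits of the extended n-step property for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu proved that Lemke's method solves LCP$(q,M)$ in at most $\operatorname{rank}(M)$ iterations, given a vector $p>0$ with $p_\alpha\in\operatorname{pos}M_{\alpha\alpha}$ for every index set $\alpha$. We ask for which singular $M_{\alpha\alpha}$ this condition can be waived. If it is waived for all of them, finding a solution is PPAD-complete for nonnegative matrices with unit diagonal, even when the condition holds up to an arbitrarily small constant error. If it is waived only when the *columns* of $M$ indexed by $\alpha$ are dependent, solvability is NP-complete. If it is waived only when those *rows* are dependent, the problem remains strongly polynomial, given $p$, provided that $M$ is a $\mathbf P_0$-matrix or the remaining conditions hold strictly. Lemke's method itself tolerates neither relaxation. It can take $2^{n-2}$ pivots under the row version, and its worst case under the column version is $\Theta(n^{\lceil r/2\rceil})$ at fixed rank $r$.

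## 1. Introduction

The linear complementarity problem LCP$(q,M)$, with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, asks for $z$ such that
$$z\ge0,\qquad w=q+Mz\ge0,\qquad z^Tw=0 .$$
Deciding solvability is NP-complete [4], even for $\mathbf P_0$-matrices [9]. Pang and Chandrasekaran [15] showed that Lemke's method [11] needs only linearly many pivots if all principal submatrices are nonsingular and the covering vector $p>0$ satisfies

(i) $(M_{\alpha\alpha})^{-1}p_\alpha\ge0$ whenever $M_{\alpha\alpha}$ is nonsingular.

Chu [3] allowed singular principal submatrices by adding the rank condition

(ii) $\operatorname{rank}(M_{\alpha\alpha}\mid p_\alpha)<|\alpha|$ whenever $M_{\alpha\alpha}$ is singular.

Together these form the extended $n$-step (ENS) property.

Condition (ii) is restrictive. It imposes a linear equation on $p$ for each principal submatrix of nullity one, and it excludes every singular $\mathbf K_0$-matrix [3, Corollary 15]. Later work suggests that it might be dispensable. Pang and Han [16] extended $n$-step pivoting to certain singular convex quadratic programs, including weakly quasi-diagonally dominant ones. Kosachev [10] used (i) alone for semidefinite matrices with kernel spanned by the all-ones vector, in a study of a deletion rule. An extension in another direction, to sparse solutions, is due to Adler, Cottle and Pang [1].

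We show that (ii) cannot be removed in general, and that the effect of removing part of it differs sharply between rows and columns. A single pair of opposite columns exempted from the ENS property makes solvability NP-complete. All row dependencies can be exempted without losing strong polynomiality, under either a sign or a strictness hypothesis. If (ii) is dropped altogether, the problem is hard even on nonnegative matrices for which a solution always exists. We know of no earlier lower bounds for these relaxations.

Section 2 collects the results we use, and Section 3 defines the relaxed properties. The hardness theorems are proved in Section 4 and the pivot bounds in Section 5. Section 6 gives the algorithm for the row version.

## 2. Background

### 2.1. Notation and standard facts

We write $M_{\alpha\cdot}$ and $M_{\cdot\alpha}$ for the rows and the columns indexed by $\alpha$, and $\operatorname{pos}A$ for the cone generated by the columns of $A$. We abbreviate $\alpha\cup\{k\}$ and $\alpha\setminus\{k\}$ to $\alpha+k$ and $\alpha-k$. Put $d(\alpha)=\det M_{\alpha\alpha}$, with $d(\emptyset)=1$.

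The class $\mathbf P$ ($\mathbf P_0$) consists of the matrices with positive (nonnegative) principal minors. A matrix is in $\overline{\mathbf Q}$ if the LCP of each principal submatrix is solvable for every right-hand side.

Lemke's method with covering vector $p$ traces a continuous path of pairs $(\lambda,z)$, where $z$ solves LCP$(q+\lambda p,M)$ and $\lambda$ is the artificial variable. The path consists of an initial ray with $z=0$, followed by one segment for each pivot after the first. With the lexicographic rule no basis is repeated, and for $M\in\overline{\mathbf Q}$ the path reaches $\lambda=0$ [6].

### 2.2. The extended n-step property

**Theorem 1** ([3, Theorems 8 and 12, Corollary 13]). *A vector $p>0$ satisfies (i) and (ii) if and only if $p_\alpha\in\operatorname{pos}M_{\alpha\alpha}$ for all $\alpha$. In that case $M\in\overline{\mathbf Q}$, and Lemke's method with covering vector $p$ solves every LCP$(q,M)$ within $\operatorname{rank}(M)$ iterations after initialization.*

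Theorem 17 of [3] gives the same bound for parametric principal pivoting, assuming also that no principal pivot transform of $M$ has a negative diagonal entry. Every $\mathbf P_0$-matrix satisfies this assumption.

### 2.3. Pure circuits

An instance of Pure-Circuit is a set of nodes and a set of gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 2** ([7, Theorem 2.1]). *Pure-Circuit is PPAD-complete.*

## 3. The relaxed properties

Fix $p>0$. Call $\alpha$ *admissible* if $p_\alpha\in\operatorname{pos}M_{\alpha\alpha}$, and *strictly admissible* if $d(\alpha)\ne0$ and $(M_{\alpha\alpha})^{-1}p_\alpha>0$.

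**Definition 3.** The pair $(M,p)$ has property

- **(R)** if $\alpha$ is admissible whenever the rows $M_{\alpha\cdot}$ are linearly independent;
- **(C)** if $\alpha$ is admissible whenever the columns $M_{\cdot\alpha}$ are linearly independent;
- **(N)** if $\alpha$ is admissible whenever $M_{\alpha\alpha}$ is nonsingular.

A property holds *strictly* if the sets in question are strictly admissible.

Property (N) is condition (i). The ENS property implies (R) and (C), and each of these implies (N). All four coincide when no principal minor vanishes, so each extends the condition of [15] to the degenerate case.

**Example 4.** The Laplacian of a connected graph has (R) strictly for every $p>0$. The Gram matrix of any family of unit vectors in the plane has (R) strictly for the all-ones vector. By [3, Corollary 15], the Laplacian has no ENS vector.

When $d(\alpha)\ne0$, let $x^\alpha\in\mathbb R^n$ equal $(M_{\alpha\alpha})^{-1}p_\alpha$ on $\alpha$ and zero elsewhere. Put $\tilde p^{\,\alpha}=p-Mx^\alpha$, which vanishes on $\alpha$.

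**Lemma 5.** *Let $d(\beta)\ne0$, $k\notin\beta$ and $\gamma=\beta+k$. If $M_{\gamma\gamma}x=p_\gamma$, then*
$$\tilde p^{\,\beta}_k=x_k\,d(\gamma)/d(\beta).\tag{1}$$

*Proof.* Eliminate $x_\beta$. The coefficient of $x_k$ in the remaining equation is the Schur complement $m_{kk}-M_{k\beta}(M_{\beta\beta})^{-1}M_{\beta k}=d(\gamma)/d(\beta)$. ∎

The ratio in (1) is a diagonal entry of the principal pivot transform with respect to $\beta$.

## 4. Hardness without the rank condition

We begin with the column property.

**Theorem 6.** *Deciding whether LCP$(q,M)$ has a solution is NP-complete, even when a vector $p$ satisfying (C) strictly is supplied. Hardness holds for matrices with two opposite columns $a,b$ such that every index set not containing both $a$ and $b$ is strictly admissible.*

*Proof.* Membership in NP is standard. Given a 3-CNF formula, introduce an index for each literal $\ell$, an index for each clause $C$, and two more indices $a,b$. Define the data by
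$$\begin{aligned}
w_\ell&=z_\ell+3z_{\bar\ell}-1,& p_\ell&=1,\\
w_C&=z_C+\textstyle\sum_{\ell\in C}z_\ell-1,& p_C&=4,\\
w_a&=z_a-z_b-\textstyle\sum_C z_C,& p_a&=1,\\
w_b&=z_b-z_a,& p_b&=1.
\end{aligned}$$

Columns $a$ and $b$ are opposite, so an independent set of columns omits one of them. For any $\alpha$ omitting one of them, $M_{\alpha\alpha}$ is block triangular with nonsingular diagonal blocks. Forward substitution gives $x^\alpha_\ell\in\{1,\frac14\}$ for literals in $\alpha$, and $x^\alpha_k\ge1$ for every other $k\in\alpha$. Thus $\alpha$ is strictly admissible.

In a solution, $(z_\ell,z_{\bar\ell})$ is $(1,0)$, $(0,1)$ or $(\frac14,\frac14)$. Since $0\le w_a+w_b=-\sum_Cz_C$, all $z_C$ vanish. Hence $\sum_{\ell\in C}z_\ell\ge1$, and every clause contains a literal with $z_\ell=1$. These literals are consistent, so the formula is satisfiable. Conversely, the indicator vector of the true literals in a satisfying assignment solves the LCP. ∎

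This reduction relies on instances with no solution. One might therefore hope to replace (ii) by its consequence $M\in\overline{\mathbf Q}$, or to require admissibility of singular sets only approximately. The next theorem shows that the problem remains hard under both assumptions together.

Call $z\ge0$ an *$\varepsilon$-solution* if $|\min(z_k,w_k)|\le\varepsilon$ for all $k$.

**Theorem 7.** *Fix a rational $\eta\in(0,\frac12]$. Finding a solution of LCP$(q,M)$ is PPAD-complete on instances, supplied with a vector $p\in[1,1+\eta]^n$, that satisfy the following conditions.*

(a) *$M$ has unit diagonal, entries in $\{0,\eta,1\}$, and at most four nonzero entries per row. In particular, $M\in\overline{\mathbf Q}$.*

(b) *$(M_{\alpha\alpha})^{-1}p_\alpha>0$ whenever $M_{\alpha\alpha}$ is nonsingular.*

(c) *For every $\alpha$ there is $x\ge0$ with $\|M_{\alpha\alpha}x-p_\alpha\|_\infty\le\eta$.*

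*Finding an $\varepsilon$-solution with $\varepsilon=\eta^2/10$ is already PPAD-hard.*

*Proof.* For nonnegative $M$ with unit diagonal, the solutions are the fixed points of the map
$$z_k\mapsto\max\Big(0,\,-q_k-\sum_{l\ne k}m_{kl}z_l\Big)$$
on the box $\prod_k[0,|q_k|]$. So solutions exist. Finding an exact fixed point of a map built from addition, maxima and multiplication by rational constants is in PPAD [8]. For hardness we reduce from Pure-Circuit.

*Construction.* Indices come in pairs $c',c''$, called *cells*. Write $\sigma_c=z_{c'}+z_{c''}$. Each cell has a *signal* $s_c$, and there are two kinds of cells.

A *comparator* $c$ has an input cell $f\ne c$, a threshold $\theta$, and signal $s_c=z_{c''}$. Its rows are
$$w_{c'}=\sigma_c-1+\eta(s_f-\theta),\qquad w_{c''}=\sigma_c-1 .$$
A *selector* $c$ has two comparators $f,g$ as inputs, and signal $s_c=\sigma_c$. Its rows are
$$w_{c'}=\sigma_c-1+\eta s_f,\qquad w_{c''}=\sigma_c-1+\eta s_g .$$

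Every node of the circuit becomes a comparator. The two outputs of a PURIFY gate take the gate's input as their input, with thresholds $\frac14$ and $\frac34$. For a NOR gate we add a selector on its two inputs. The output node takes this selector as its input, with threshold $1-\eta/2$.

Let $\rho=1/(1+\eta)$. Set $p_{c'}=1+\eta\rho$ for each comparator $c$, and set all other entries of $p$ to $1$.

Condition (a) is immediate. For (c), let $x$ have a single entry $1$ in each cell that meets $\alpha$, and zeros elsewhere. Then all entries of $M_{\alpha\alpha}x$ and of $p_\alpha$ lie in $[1,1+\eta]$.

*Verification of (b).* Let $M_{\alpha\alpha}$ be nonsingular, and evaluate all signals at $x=x^\alpha$. The two columns of a selector are equal, so $\alpha$ contains at most one of them.

Call a cell *linked* if it is a selector meeting $\alpha$ or a comparator contained in $\alpha$. The rows of a linked cell $c$ that belong to $\alpha$ involve exactly one input, which we denote by $\pi(c)\ne c$. The system $M_{\alpha\alpha}x_\alpha=p_\alpha$ is equivalent to the following equations.

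1. $\sigma_c=1$ for each comparator with $c''\in\alpha$.
2. $s_{\pi(c)}=\rho$ for each linked comparator, and $s_c+\eta s_{\pi(c)}=1$ for each linked selector.
3. $x_{c'}=1+\eta\rho-\eta s_f$ for each comparator, with input $f$, that meets $\alpha$ in $c'$ only.

By the first group, every unlinked cell has a known signal, $0$ or $1$. The quantity $\sigma_c$ of a linked comparator and the unknown $x_{c'}$ in the third group each occur in only one equation. Hence the second group is a nonsingular square system in the signals of the linked cells.

A nonzero term in its determinant gives a permutation $\tau$ of the linked cells with $\tau(c)=\pi(c)$ for comparators and $\tau(c)\in\{c,\pi(c)\}$ for selectors. Assign the signal $\rho$ to every cell moved by $\tau$. If $c$ is moved, then so is $\tau(c)=\pi(c)$. Since $\rho+\eta\rho=1$, the equations of all moved cells are satisfied, and these include all linked comparators.

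Each remaining linked cell is a selector. Its input is a comparator, whose signal is now $0$, $\rho$ or $1$, so its equation gives $s_c\in[1-\eta,1]$. We have solved the second group, and by uniqueness these are the signals of $x$.

It follows that $(x_{c'},x_{c''})=(1-\rho,\rho)$ for linked comparators, and that every other entry of $x_\alpha$ is at least $1-\eta$. This proves (b).

*Behavior of the cells.* Let $z$ be an $\varepsilon$-solution, and note that $\varepsilon\le\eta/20\le1/40$. For each $k$ we have $w_k\ge-\varepsilon$, and at least one of $z_k,w_k$ is at most $\varepsilon$. Call a signal *low* if it is at most $2\varepsilon$, and *high* if it is at least $1-2\varepsilon$.

For a comparator, row $c''$ gives $\sigma_c\ge1-\varepsilon$ and $s_c\le1+\varepsilon$. Also $w_{c'}-w_{c''}=\eta(s_f-\theta)$. If this difference exceeds $2\varepsilon$, then $z_{c'}\le\varepsilon$. If it is below $-2\varepsilon$, then $z_{c''}\le\varepsilon$. Therefore
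$$s_f>\theta+\eta/5\ \Rightarrow\ s_c\text{ is high},\qquad s_f<\theta-\eta/5\ \Rightarrow\ s_c\text{ is low}.\tag{2}$$

For a selector, let $\mu=\min(s_f,s_g)\le1+\varepsilon$. Then $\min(w_{c'},w_{c''})=\sigma_c-1+\eta\mu\ge-\varepsilon$, which gives $\sigma_c>2\varepsilon$. One of $z_{c'},z_{c''}$ thus exceeds $\varepsilon$, and so
$$|s_c-1+\eta\mu|\le\varepsilon.\tag{3}$$

*Decoding.* Give a node the value $1$ if its signal is low, $0$ if it is high, and $\bot$ otherwise.

Consider a PURIFY gate. Since $\eta/5\le1/10$, (2) shows that a low input makes both outputs low and a high input makes both high. Moreover, an input signal of at least $\frac12$ makes the first output high, and a smaller one makes the second output low.

Consider a NOR gate with selector $c$, and let $\theta=1-\eta/2$. If both inputs are high, (3) gives $s_c\le1-\eta+2\varepsilon<\theta-\eta/5$, so the output is low. If one input is low, (3) gives $s_c\ge1-2\varepsilon>\theta+\eta/5$, so the output is high. All gates are satisfied. ∎

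**Remark 8.** Simulating these gates by thresholds follows the reductions in [7]. The additional difficulty here is (b). The selectors split each two-input gate so that a nonsingular principal submatrix sees only one of its inputs. This forces every linked comparator onto a cycle with no outside input, where the signals take the interior value $\rho$.

## 5. Slow termination of Lemke's method

The bounds in this section are unconditional. We use one observation. On each segment of Lemke's path, a fixed member of every pair $z_k,w_k$ vanishes. So if the path contains strictly complementary solutions ($z+w>0$) with $N$ different nonempty supports, the method makes at least $N$ pivots.

Call $M$ a *staircase matrix* if it is block lower triangular and its diagonal blocks are all-ones matrices. Denote the index sets of the blocks by $B_1,B_2,\dots$, and put $\sigma_j=\sum_{k\in B_j}z_k$. For $k\in B_j$ we can write $w_k=\sigma_j-h_k$, where $h_k$ depends only on the right-hand side and on earlier blocks. Thus $z\ge0$ is a solution exactly when, for every $j$,
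$$\sigma_j=\max\big(0,\max_{k\in B_j}h_k\big),\qquad z_k=0\ \text{ for all }k\in B_j\text{ with }h_k<\sigma_j.\tag{4}$$

**Lemma 9.** *A staircase matrix belongs to $\mathbf P_0\cap\overline{\mathbf Q}$. Let $A\ge1$ bound the absolute row sums of $M$, and put $K_j=(5A)^j$. If*
$$|p_k-K_j|\le2AK_{j-1}\qquad(k\in B_j),\tag{5}$$
*then $p>0$, and every $\alpha$ that meets each block at most once is strictly admissible.*

*Proof.* All principal minors are $0$ or $1$. Principal submatrices are again staircase matrices, and (4) solves their LCPs block by block. Positivity of $p$ follows from (5).

If $\alpha$ meets each block at most once, $M_{\alpha\alpha}$ is unit lower triangular. By induction on $j$, forward substitution gives $|x^\alpha_k-K_j|\le4AK_{j-1}<K_j$, and hence $0<x^\alpha_k<2K_j$, for $k\in\alpha\cap B_j$. ∎

Both constructions below iterate a sawtooth map. This device is familiar from piecewise linear networks [13], and is related to Murty's triangular examples [14] and to deformed products [2]. Here it is carried out while keeping the $n$-step inequalities.

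**Theorem 10.** *Let $r\ge1$, and consider Lemke's method with the lexicographic rule.*

(a) *For every $n\ge2r$ there are a matrix $M\in\mathbf P_0\cap\overline{\mathbf Q}$ of order $n$ and rank $r$, a covering vector $p$ satisfying (C) strictly, and a vector $q$ on which the method makes at least $\lfloor n/r\rfloor^{\lceil r/2\rceil}$ pivots.*

(b) *For fixed $r$, the method makes $O(n^{\lceil r/2\rceil})$ pivots for every matrix of rank $r$, every $p>0$ and every $q$.*

Thus, at fixed rank, (C) leaves the order of the worst case unchanged, whereas the ENS property reduces it to $r$. Taking $n=3r$ in (a) gives at least $3^{n/6}$ pivots.

*Proof.* (a) Let $m=\lfloor n/r\rfloor$ and $L=2m-1$. Let $F_0(y)$ and $F_1(y)$ be the maxima of $2\nu y-\nu^2$ over the even and the odd $\nu\in\{0,\dots,L\}$, respectively. If $y\in[0,L]$ is at distance $\delta$ from the even integers, then
$$F_0(y)=y^2-\delta^2,\qquad F_1(y)=y^2-(1-\delta)^2 .$$
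Hence $T=\frac L2(1+F_1-F_0)=L\delta$ maps each interval $(\nu,\nu+1)$, $0\le\nu<L$, onto $(0,L)$.

For $t\in[0,1]$ put $y_1=Lt$ and $y_{i+1}=T(y_i)$. Define $f_1,\dots,f_r$ by $f_{2i-1}=F_0(y_i)$ and $f_{2i}=F_1(y_i)$. Each $f_j$ is at least $-1$. Since $y_{i+1}$ is affine in $f_{2i-1}$ and $f_{2i}$, we can write
$$f_j(t)=\max_{k\in B_j}\Big(c_k+b_kt+\sum_{l<j}a_{kl}f_l(t)\Big)\tag{6}$$
with disjoint index sets of size $m$. To reach $n$ indices, add to the last maximum $n-rm$ copies of one of its terms, each decreased by $1$.

Define $(Mz)_k=\sigma_j-\sum_{l<j}a_{kl}\sigma_l$ for $k\in B_j$. This is a staircase matrix of rank $r$, and the columns within each block are equal. Choose $A$ as in Lemma 9, with $A\ge|b_k|$ for all $k$. For $k\in B_j$ set
$$\kappa_k=K_j-\sum_{l<j}a_{kl}K_l,\qquad p_k=b_k+\kappa_k,\qquad q_k=-(c_k+b_k+2\kappa_k).$$
Then (5) holds. An independent set of columns meets each block at most once, so (C) holds strictly.

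For the right-hand side $q+\lambda p$ with $\lambda=1-t$, we have
$$h_k=K_j(1+t)+c_k+b_kt+\sum_{l<j}a_{kl}\big(\sigma_l-K_l(1+t)\big).$$
By (4) and induction, every solution has $\sigma_j=f_j(t)+K_j(1+t)>0$ and is supported on the maximizers in (6).

Let $H=\lceil r/2\rceil$. For each of the $m^H$ sequences $\nu_1,\dots,\nu_H$ of even integers in $[0,L]$, some $t\in(0,1)$ has $y_i\in(\nu_i,\nu_i+1)$ for all $i\le H$. At this $t$ all maximizers in (6) are unique. The solution is therefore unique and strictly complementary, and its support determines the sequence. Lemke's path passes through every $\lambda\in(0,1)$, so it contains all these solutions.

(b) The lexicographic rule follows the ordinary method for a perturbed vector $q'$ whose basic solutions are all nondegenerate. Every vector $w$ on that path lies in
$$W=\big(q'+\operatorname{range}(M\mid p)\big)\cap\mathbb R^n_+ .$$
This polyhedron has dimension at most $r+1$ and at most $n$ facets. Adding an inequality $\sum_kw_k\le R$ with $R$ large gives a polytope with at least as many faces. By the upper bound theorem [12], a polytope of fixed dimension $D$ with $N$ facets has $O(N^{\lfloor D/2\rfloor})$ faces. So $W$ has $O(n^{\lceil r/2\rceil})$ faces.

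At a basis containing $\lambda$, the zero set $Z$ of $w$ indexes the nonbasic $w$-variables. The basic $z$-variables are indexed by $Z$ with one element removed. Their columns are independent, so $|Z|\le r+1$, and at most $r+1$ bases share the same $Z$. Different zero sets belong to different faces of $W$, which proves the bound. ∎

Under the row property, one repeated row already suffices for exponential behavior.

**Theorem 11.** *For every $n\ge3$ there are $M\in\mathbf P_0\cap\overline{\mathbf Q}$ of order $n$, a covering vector $p$ satisfying (R) strictly, and a vector $q$ on which Lemke's method with the lexicographic rule makes at least $2^{n-2}$ pivots.*

*Proof.* Define linear forms $y_2=z_1$ and $y_k=2y_{k-1}-2z_k$ for $k\ge3$. Let
$$(Mz)_1=(Mz)_2=z_1+z_2,\qquad (Mz)_k=z_k-2y_{k-1}\quad(k\ge3).$$
This is a staircase matrix with blocks $\{1,2\},\{3\},\dots,\{n\}$. Take $p=(K_1,K_1+1,K_2,\dots,K_{n-1})$. Rows 1 and 2 are equal, so Lemma 9 gives (R) strictly. Define $q$ by $q+p=(-1,-1,1,\dots,1)$.

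Along the path, $w_2-w_1=\lambda-1$. Thus $z_2=0$ when $\lambda>1$, and $z_1=0$ when $\lambda<1$. When $\lambda=1$ we have $z_1+z_2=1$. By continuity, the path contains a portion with $\lambda=1$ on which $z_1$ takes every value in $[0,1]$.

On this portion $z_k=\max(0,2y_{k-1}-1)$ for $k\ge3$, so $y_k=\min(2y_{k-1},\,2-2y_{k-1})$. This map sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. We can therefore choose $z_1$ to place $y_2,\dots,y_{n-1}$ in any prescribed sequence of these two intervals. The resulting $2^{n-2}$ solutions are strictly complementary and have different supports. ∎

## 6. Polynomial termination of a parametric algorithm under the row property

Despite Theorem 11, problems with property (R) can be processed efficiently under either of two hypotheses:

- **(H1)** (R) holds, and no principal pivot transform of $M$, including $M$ itself, has a negative diagonal entry.
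- **(H2)** (R) holds strictly.

The algorithm performs parametric principal pivoting until it meets a zero pivot. We show that such a pivot either proves infeasibility or identifies an index that can be discarded permanently.

For $d(\alpha)\ne0$, let $y^\alpha$ equal $-(M_{\alpha\alpha})^{-1}q_\alpha$ on $\alpha$ and zero elsewhere, and put $\tilde q^{\,\alpha}=q+My^\alpha$.

**Algorithm 12.**

**Step 0.** (*Initialization.*) Set $E=\{1,\dots,n\}$ and $\alpha=\emptyset$.

**Step 1.** (*Ratio test.*) If $\tilde q^{\,\alpha}_E\ge0$, return $z=y^\alpha$. Otherwise, among the $i\in E$ with $\tilde q^{\,\alpha}_i<0$, choose one maximizing $-\tilde q^{\,\alpha}_i/\tilde p^{\,\alpha}_i$.

**Step 2.** (*Pivot.*) If $d(\alpha+i)\ne0$, replace $\alpha$ by $\alpha+i$ and go to Step 1.

**Step 3.** (*Deletion.*) Define $u$ by
$$u_i=1,\qquad u_\alpha^T=-M_{i\alpha}(M_{\alpha\alpha})^{-1},\qquad u_k=0\ \text{ otherwise}.\tag{7}$$
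If $u\ge0$, report that there is no solution. Otherwise delete from $E$ an index $j$ with $u_j<0$, reset $\alpha=\emptyset$, and go to Step 1.

Hypothesis (H2) permits negative principal minors. The first lemma will show that the algorithm stays away from them.

**Lemma 13.** *Let $\gamma=\alpha+i$ with $i\notin\alpha$, and suppose that every subset of $\gamma$ is strictly admissible. If $M_{\alpha\alpha}\in\mathbf P$ and $d(\gamma)>0$, then $M_{\gamma\gamma}\in\mathbf P$.*

*Proof.* By (1), $\tilde p^{\,\beta}_k$ has the sign of $d(\beta+k)/d(\beta)$ for all $\beta\subset\gamma$ and $k\in\gamma\setminus\beta$. In particular the diagonal entries are positive, which settles $|\gamma|\le2$. Let $|\gamma|\ge3$ and use induction.

For $h\in\alpha$ put $t_h=p_h/\tilde p^{\,\alpha-h}_h>0$, and let $t=1-\sum_ht_h$. The vector $v=tx^\alpha+\sum_ht_hx^{\alpha-h}$ is supported on $\alpha$ and satisfies $(p-Mv)_\alpha=p_\alpha$. Hence $v=0$, which forces $t\le0$. Component $i$ of $p-Mv$ now gives
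$$0<p_i=t\,\tilde p^{\,\alpha}_i+\sum_ht_h\,\tilde p^{\,\alpha-h}_i .$$
Since $\tilde p^{\,\alpha}_i>0$, some $h$ has $\tilde p^{\,\alpha-h}_i>0$. Fix this $h$. Then $d(\gamma-h)>0$, and by induction all principal minors within $\gamma-h$ are positive.

Let $a\in\alpha-h$. Every pair in $\gamma$ containing $a$ lies in $\alpha$ or in $\gamma-h$, so $\tilde p^{\,\{a\}}$ is positive on $\gamma-a$. Consider the Schur complement of $m_{aa}$ in $M_{\gamma\gamma}$, together with this vector. Its principal minors are $d(\beta+a)/m_{aa}$, and its principal systems are solved by the restrictions of the vectors $x^{\beta+a}$. It therefore satisfies the hypotheses of the lemma. By induction, every principal minor within $\gamma$ that contains $a$ is positive.

Only $d(\{h,i\})$ remains. Suppose that it is negative, so that $\tilde p^{\,\{i\}}_h<0$. Write $x^{\{h,i\}}=sx^{\{h\}}+s'x^{\{i\}}$ with $s,s'>0$. Then
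$$\tilde p^{\,\{h,i\}}=(1-s-s')\,p+s\,\tilde p^{\,\{h\}}+s'\,\tilde p^{\,\{i\}} .$$
Component $h$ shows that $1-s-s'>0$. For $a\in\alpha-h$, component $a$ then shows that $\tilde p^{\,\{h,i\}}_a>0$. This contradicts $d(\{a,h,i\})/d(\{h,i\})<0$. ∎

**Lemma 14.** *Assume (H1), or assume (H2) and $M_{\alpha\alpha}\in\mathbf P$. Let $\gamma=\alpha+i$, with $d(\alpha)\ne0$, $d(\gamma)=0$ and $\tilde p^{\,\alpha}_i>0$. Then the vector $u$ in (7) satisfies $u^TM=0$ and has at most one negative entry.*

*Proof.* The vector $u_\gamma$ spans the left kernel of $M_{\gamma\gamma}$, and $u^Tp=\tilde p^{\,\alpha}_i>0$. So $\gamma$ is not admissible, and by (R) the rows $M_{\gamma\cdot}$ are dependent. Any dependency among them is a left null vector of $M_{\gamma\gamma}$, hence a multiple of $u_\gamma$. Thus $u^TM=0$.

Let $J=\{j:u_j<0\}\subseteq\alpha$, and suppose that $|J|\ge2$. Every subset of $\gamma$ that omits an element of $J$ has independent rows. It is therefore admissible, and strictly so under (H2). We claim that
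$$d(\beta+k)/d(\beta)\ge0\quad\text{whenever } d(\beta)\ne0,\ \ \beta+k\subseteq\gamma,\ \ J\not\subseteq\beta+k.\tag{8}$$

Under (H1) this holds by assumption. Under (H2), take $j\in J$. By (1) we have $\tilde p^{\,\alpha-j}_j>0$, and
$$0<u^Tp=u^T\tilde p^{\,\alpha-j}=\tilde p^{\,\alpha-j}_i+u_j\,\tilde p^{\,\alpha-j}_j .$$
Hence $\tilde p^{\,\alpha-j}_i>0$, so $d(\gamma-j)>0$. Lemma 13 shows that $\gamma-j$ indexes a $\mathbf P$-matrix. This proves (8).

Now let $\beta$ be a maximal subset of $\gamma\setminus J$ with $d(\beta)\ne0$. Since $|J|\ge2$, the set $\beta+k$ omits an element of $J$ for every $k\in\gamma\setminus\beta$. So (1) applies with $x_k\ge0$. For $k\notin J$, maximality gives $\tilde p^{\,\beta}_k=0$. For $k\in J$, (8) gives $\tilde p^{\,\beta}_k\ge0$. Consequently
$$u^Tp=u^T\tilde p^{\,\beta}=\sum_{k\in J}u_k\,\tilde p^{\,\beta}_k\le0,$$
a contradiction. ∎

**Theorem 15.** *Let $M$ and a given $p>0$ satisfy (H1) or (H2). For every $q$, Algorithm 12 solves LCP$(q,M)$ or certifies that it is infeasible, using at most $n\cdot\operatorname{rank}(M)$ pivots. It runs in strongly polynomial time, with $O(n^4)$ arithmetic operations.*

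*Proof.* We first show that at each visit to Step 1 there is $\lambda>0$ with
$$y^\alpha-\lambda x^\alpha\ge0,\qquad (\tilde q^{\,\alpha}+\lambda\tilde p^{\,\alpha})_E\ge0.\tag{9}$$
For $\alpha=\emptyset$, any large $\lambda$ will do.

Suppose that (9) holds. Every $i\in E$ with $\tilde q^{\,\alpha}_i<0$ then has $\tilde p^{\,\alpha}_i>0$. So the ratio test is well defined, and its value $\lambda'$ lies in $(0,\lambda]$. The first inequality in (9) holds at $\lambda'$ because (R) gives $x^\alpha\ge0$. The second holds at $\lambda'$ by the ratio test in rows with $\tilde q^{\,\alpha}_k<0$, and by convexity in the other rows.

For $z=y^\alpha-\lambda'x^\alpha$, the vector $q+\lambda'p+Mz$ vanishes on $\alpha+i$. If Step 2 pivots, it follows that $z=y^{\alpha+i}-\lambda'x^{\alpha+i}$, so (9) is preserved. Under (H2), the inequality $\tilde p^{\,\alpha}_i>0$, together with (1) and Lemma 13, also preserves $M_{\alpha\alpha}\in\mathbf P$.

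Lemma 14 therefore applies at every visit to Step 3. For all $z\in\mathbb R^n$, the vector $w=q+Mz$ satisfies
$$u^Tw=u^Tq=\tilde q^{\,\alpha}_i<0 .$$
If $u\ge0$, this proves infeasibility. Otherwise $u_j$ is the only negative entry of $u$, and $u$ is supported in $E$. Hence, for every $z$,
$$w_{E-j}\ge0\quad\Longrightarrow\quad w_j>0.\tag{10}$$

Suppose that the algorithm returns $z=y^\alpha$. Then $z\ge0$ by (9), and $w_E\ge0$ for the final set $E$. Applying (10) to the deleted indices in reverse order gives $w\ge0$. Since $z$ is supported on $\alpha$ and $w_\alpha=0$, it solves the LCP.

There are at most $n-1$ restarts. Between restarts $\alpha$ grows while $M_{\alpha\alpha}$ stays nonsingular, so there are at most $\operatorname{rank}(M)$ pivots. Each pivot takes $O(n^2)$ operations. All tableau entries are ratios of minors of $(M\mid p\mid q)$, so they have polynomial length for rational data. ∎

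A $\mathbf P_0$-matrix is *row adequate* if $d(\alpha)=0$ implies that the rows $M_{\alpha\cdot}$ are dependent [6]. For such matrices (R) coincides with (i), which gives the following.

**Corollary 16.** *If $M$ is row adequate and a vector $p>0$ satisfying (i) is given, then LCP$(q,M)$ can be processed in strongly polynomial time for every $q$, whether or not (ii) holds.*

Symmetric positive semidefinite matrices are row adequate, and in that case the corollary overlaps with the work of Pang and Han [16]. Theorem 15 requires neither symmetry nor semidefiniteness.

For the strict properties, Theorems 6 and 15 settle the comparison: given $p$, the row version is strongly polynomial and the column version is NP-complete. Two cases remain open. We do not know whether the non-strict property (R) suffices without the sign assumption in (H1), or whether (C) admits a polynomial algorithm when $M\in\mathbf P_0$.

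## References

1. Adler, I., Cottle, R.W., Pang, J.-S.: Some LCPs solvable in strongly polynomial time with Lemke's algorithm. Math. Program. **160**, 477–493 (2016)
2. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
3. Chu, T.H.: A class of polynomially solvable linear complementarity problems. Math. Program. **107**, 461–470 (2006)
4. Chung, S.-J.: NP-completeness of the linear complementarity problem. J. Optim. Theory Appl. **60**, 393–399 (1989)
5. Cottle, R.W., Dantzig, G.B.: A generalization of the linear complementarity problem. J. Combin. Theory **8**, 79–90 (1970). (The source of the device, used in Sections 4 and 5, of expressing a maximum through repeated columns.)
6. Cottle, R.W., Pang, J.-S., Stone, R.E.: The linear complementarity problem. Academic Press, Boston, 1992
7. Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.: Pure-Circuit: strong inapproximability for PPAD. In: Proc. 63rd FOCS, 2022. arXiv:2209.15149
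8. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. **39**, 2531–2597 (2010)
9. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A unified approach to interior point algorithms for linear complementarity problems. Lecture Notes in Computer Science, Vol. 538, Springer, 1991
10. Kosachev, A.: Minimum-coordinate elimination on a simplex: polynomial first-step safety and coNP-complete correctness. arXiv:2610.33908 (2026)
11. Lemke, C.E.: Bimatrix equilibrium points and mathematical programming. Manage. Sci. **11**, 681–689 (1965)
12. McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179–184 (1970)
13. Montúfar, G., Pascanu, R., Cho, K., Bengio, Y.: On the number of linear regions of deep neural networks. In: Advances in Neural Information Processing Systems 27, 2014
14. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)
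15. Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study **25**, 13–27 (1985)
16. Pang, J.-S., Han, S.: Some strongly polynomially solvable convex quadratic programs with bounded variables. SIAM J. Optim. **33**, 899–920 (2023)
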